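# Counterfactual Fairness under an Unknown Causal Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

In monotone structural causal models, hidden confounding among the features does not affect counterfactual fairness once their causal ordering is given. The data do not reveal this ordering, so one may hope to hedge by designing a predictor that is fair under several. We determine when this is possible for predictors that are strictly monotone in each of $n$ bounded features. First, we consider two orderings and join two features whenever the orderings disagree on which comes first. If this graph is a forest, then one predictor with smooth, non-vanishing slopes that is fair under both orderings forces them to give identical counterfactuals for all features. If the graph has a cycle, we construct distributions for which this fails. Second, we consider all orderings that extend a known partial order. A monotone fair predictor then exists if and only if the data can be generated, allowing hidden confounding, without any directed edge between features of unknown relative order. With no background knowledge, this means that all protected groups have the same copula. For two features, the distance between the copulas is a sharp lower bound on the worst-case fraction of unfair decisions.

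**Keywords:** Counterfactual Fairness, Causal Ordering, Hidden Confounding, Copulas

## 1. Introduction

Scores used in admissions, lending and hiring are expected to meet two demands. They should not discriminate by a protected attribute, and a better record should earn a better score.

As a toy example, suppose that a scholarship committee observes an applicant's sex $A$, coursework grade $X_1$, test result $X_2$ and project mark $X_3$. It wants a score that increases in each mark and is *counterfactually fair* (Kusner et al., 2017), so that changing $A$ and propagating the change to the marks leaves the score unaltered. Unobserved motivation may confound all three marks. Braun et al. (2026a) showed that this is harmless: monotone causal models that share the observed distribution and the causal ordering agree on which predictors are fair.

The ordering remains to be chosen. One adviser may propose $(X_1,X_2,X_3)$, a second $(X_2,X_3,X_1)$ and a third $(X_3,X_2,X_1)$, and all three fit the data exactly. Since the committee needs only one number per applicant, it may hope to satisfy two advisers even though their counterfactuals differ. This leads to our question: *when can a monotone score be fair under orderings that disagree about the counterfactuals?*

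For the first and second advisers this is never possible, whatever the data. For the first and third, who disagree more, it sometimes is. Our contributions are as follows.

1. We characterize the pairs of orderings for which one common fair score forces all counterfactuals to agree. They are exactly those whose disputed pairs of features form a forest (Theorem 8).
2. We characterize the distributions that admit a monotone fair score when only a partial order is known (Theorem 10). For two features, we give a sharp lower bound on the unfairness when no such score exists (Proposition 9).

Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 states the results, Section 5 examines their limits through examples, and Section 6 concludes. The main proofs are in Appendix A.

## 2. Background

The protected attribute $A$ takes at least two and finitely many values, each with positive probability. We write $P_a$ for the distribution of the features $X=(X_1,\dots,X_n)$ given $A=a$. A function on $Q=[0,1]^n$ is *smooth* if it is the restriction of a $C^\infty$ function.

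**Assumption 1 (Bounded Features)** *Each $P_a$ has a smooth, strictly positive density on $Q$.*

An *ordering* $\pi=(\pi_1,\dots,\pi_n)$ lists the features from first to last. The next definition collects the structural assumptions of Braun et al. (2026a).

**Definition 2 ($\pi$-Model)** *A structural causal model (SCM) with equations $A=U_A$ and $X_i=f_i(U_i,\mathrm{Pa}_i)$ is a $\pi$-model if it generates the observed distribution and*

1. *$\mathrm{Pa}_i$ contains only $A$ and features that precede $i$ in $\pi$;*
2. *each $U_i$ is an absolutely continuous variable on an interval, and $f_i$ is continuous and strictly monotone in it, in a direction that does not depend on the parents;*
3. *$U_A$ is independent of $(U_1,\dots,U_n)$.*

Dependence among $U_1,\dots,U_n$ is unrestricted and represents hidden confounding. We write $X_{A\leftarrow a}$ for the features obtained by setting $A=a$ while keeping the noise fixed.

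**Knothe–Rosenblatt Maps** A map $T:Q\to Q$ is *$\pi$-triangular* if each $T_i$ depends only on $x_i$ and its predecessors in $\pi$, and is strictly increasing in $x_i$. Let $R^\pi_{a,i}$ be the conditional distribution function, under $P_a$, of $X_i$ given its predecessors. The map $R^\pi_a=(R^\pi_{a,i})_i$ sends $P_a$ to the uniform distribution. Inverting it gives a $\pi$-model, so the data exclude no ordering.

The Knothe–Rosenblatt (KR) map is
$$K^\pi_{a\to a'}=(R^\pi_{a'})^{-1}\circ R^\pi_a .$$
Under Assumption 1, $K=K^\pi_{a\to a'}$ has the following standard properties (Rosenblatt, 1952; Knothe, 1957; Bogachev et al., 2005).

- **(K1)** $K$ is a smooth diffeomorphism of $Q$ with $\partial_iK_i>0$, and $K_i(x)=x_i$ whenever $x_i\in\{0,1\}$.
- **(K2)** $K$ is the only continuous $\pi$-triangular map that sends $P_a$ to $P_{a'}$.
- **(K3)** Fix values $z$ of the first $k\ge0$ features, with image $z'$ under $K$. The next $l$ components of $K$ form the KR map between the conditional distributions of the next $l$ features, given $z$ under $P_a$ and given $z'$ under $P_{a'}$.

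**Theorem 3 (Braun et al., 2026a, Theorem 8 and Equation 11)** *In every $\pi$-model, $X_{A\leftarrow a'}=K^\pi_{a\to a'}(X_{A\leftarrow a})$ almost surely.*

The reason is that $R^\pi_{a,i}(X_{A\leftarrow a})$ is the conditional rank of $\pm U_i$ given the preceding noise terms, which does not involve $a$.

**Definition 4 (Counterfactual Fairness)** *A predictor is a family $h=(h_a)$ of continuous functions $Q\to\mathbb R$, with output $\hat Y=h_A(X)$. It is counterfactually fair in an SCM if $h_a(X_{A\leftarrow a})=h_{a'}(X_{A\leftarrow a'})$ almost surely for all $a,a'$.*

Counterfactuals in a $\pi$-model are determined by $(A,X)$, so this agrees with the definition of Kusner et al. (2017). By Theorem 3, fairness in one $\pi$-model is equivalent to fairness in all of them, and to
$$h_{a'}\circ K^\pi_{a\to a'}=h_a\quad\text{on }Q,\text{ for all }a,a'. \tag{1}$$
We then call $h$ *$\pi$-fair*.

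**Definition 5 (Monotone Predictor)** *A predictor is monotone if, for each $i$, either all $h_a$ are strictly increasing in $x_i$ or all are strictly decreasing in $x_i$. A monotone predictor is regular if each $h_a$ is smooth and its first partial derivatives vanish nowhere on $Q$.*

**Copulas** Let $G_{a,i}$ be the distribution function of $X_i$ under $P_a$. The *copula* $C_a$ is the joint distribution function, under $P_a$, of the within-group ranks $G_{a,1}(X_1),\dots,G_{a,n}(X_n)$.

## 3. Related Work

Russell et al. (2017) proposed requiring counterfactual fairness in several causal models at once, and worked with an approximate notion because the exact requirement can be very restrictive. Zuo et al. (2022) select non-descendants of the protected attribute in a partially known graph. Valério et al. (2026) propagate graph uncertainty into fairness audits. We ask instead whether a suitable predictor exists when every feature may descend from the protected attribute. Monotonicity as an ethical requirement on predictors is discussed by Wang and Gupta (2020).

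The link between counterfactuals and transport maps is developed by Plečko and Meinshausen (2020), De Lara et al. (2024), Dance and Bloem-Reddy (2024) and Fernandes Machado et al. (2025). Our starting point is the invariance result of Braun et al. (2026a), which fixes the ordering. Braun et al. (2026b) show that an ordering can be tested when auxiliary covariates are informative about the noise. We assume no such covariates.

De Lara and Ganassali (2025) give conditions under which KR maps coincide with other transport maps. The coordinatewise transport between distributions with a common copula is classical (Cuesta-Albertos et al., 1993). These results compare entire maps, whereas we deduce the equality of two maps from their agreement on one scalar function. Some restriction on that function is needed. For Gaussian distributions, the Mahalanobis distance is the same function of the Rosenblatt transform in every ordering (see, e.g., Pournaderi, 2026), but it is not monotone.

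The permutations that appear in Theorem 8 are those avoiding the patterns 321 and 3412, known as Boolean permutations (Tenner, 2007). Their description through forests is also known (see Acan and Hitczenko, 2016). To our knowledge, their role in triangular transport and in fairness is new.

## 4. Counterfactual Fairness under an Unknown Causal Ordering

Assumption 1 is in force throughout this section. For a non-empty set $\Pi$ of candidate orderings, consider three statements.

- **(M)** There is one SCM that is a $\pi$-model for every $\pi\in\Pi$.
- **(E)** For all $a,a'$, the map $K^\pi_{a\to a'}$ is the same for every $\pi\in\Pi$.
- **(F)** There is a regular monotone predictor that is $\pi$-fair for every $\pi\in\Pi$.

Statement (M) says that the data can be explained without a directed edge between any two features whose order is disputed. Statement (E) says that all candidate models are counterfactually equivalent with respect to interventions on $A$.

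**Proposition 6** *Statements (M) and (E) are equivalent, and they imply (F).*

**Proof** Theorem 3 and continuity show that (M) implies (E).

Assume (E). Write $j\prec i$ if $j$ precedes $i$ in every $\pi\in\Pi$. Fix a group $a_0$ and let $T_a=K^\pi_{a_0\to a}$. The $i$th components of $T_a$ and $T_a^{-1}$ depend only on $x_i$ and the $x_j$ with $j\prec i$. Draw $U\sim P_{a_0}$ independently of $A$, and set
$$X_i=T_{A,i}\big(U_i,\ ((T_A^{-1})_j(X))_{j\prec i}\big).$$
Since $\prec$ is transitive, the only features on the right are the $X_j$ with $j\prec i$. The solution is $X=T_A(U)$, which proves (M).

For (F), pick $\pi\in\Pi$ and let $h_a=\sum_k\varepsilon^kR^\pi_{a,\pi_k}$. This predictor is $\pi$-fair, and so by (E) it is fair for all of $\Pi$. Its derivative in $x_{\pi_k}$ is $\varepsilon^k(\partial_{\pi_k}R^\pi_{a,\pi_k}+O(\varepsilon))$, which is positive on $Q$ for small $\varepsilon>0$. ■

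In particular, monotonicity and fairness are always compatible under a single ordering. We call $\Pi$ *rigid* if (F) implies (E) for every observed distribution satisfying Assumption 1. For a rigid set, hedging between the orderings is either unnecessary or impossible.

### 4.1. Counterfactual Fairness when Two Orderings Compete

**Definition 7 (Disagreement Graph)** *The disagreement graph of $\pi$ and $\sigma$ has the features as vertices. Two features are adjacent if their relative order differs in $\pi$ and $\sigma$.*

**Theorem 8** *The pair $\{\pi,\sigma\}$ is rigid if and only if its disagreement graph is a forest.*

In the toy example, the first and second advisers disagree along a path, and the first and third along a triangle. Moving one feature to any other position gives a star, so such a pair is rigid for every $n$.

For a forest, the proof removes one leaf at a time. At each leaf, fairness yields a Volterra integral equation whose only solution makes the disputed order irrelevant. For a cycle, we construct an explicit density for which the sum of the conditional ranks is the same function in both orderings, although the individual ranks differ.

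### 4.2. Counterfactual Fairness when a Partial Order is Known

We begin with two features, where the conflict can be quantified. For groups $a,a'$ and a threshold $t$, let
$$\mathrm{UF}_\pi(t)=P_a\Big(\mathbf 1\{h_a(X)\le t\}\ne\mathbf 1\{h_{a'}(K^\pi_{a\to a'}(X))\le t\}\Big).$$
This is the fraction of group $a$ whose decision changes under $A\leftarrow a'$. It is symmetric in $a$ and $a'$.

**Proposition 9** *Let $n=2$. For every monotone predictor and all groups $a,a'$, there is a threshold $t$ with*
$$\tfrac12\big(\mathrm{UF}_{(1,2)}(t)+\mathrm{UF}_{(2,1)}(t)\big)\ \ge\ \|C_a-C_{a'}\|_\infty .$$
*The right-hand side cannot be multiplied by any constant greater than one.*

Applying this bound to conditional distributions gives our second characterization. It needs no differentiability of the predictor.

**Theorem 10** *Let $\Pi$ consist of all orderings that extend a given partial order. A monotone predictor that is $\pi$-fair for every $\pi\in\Pi$ exists if and only if (M) holds. In that case, every predictor that is fair for one ordering in $\Pi$ is fair for all of them.*

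For the empty partial order, Theorem 8 shows that a few orderings already have the force of all $n!$. Start from $(1,\dots,n)$ and perform $n$ rounds of swaps, as in odd–even transposition sorting (Knuth, 1998). Odd rounds exchange positions $(1,2),(3,4),\dots$, and even rounds exchange positions $(2,3),(4,5),\dots$. Let $\Pi^\star$ contain the initial ordering, the ordering after each even round, and the final ordering. It has at most $\lceil n/2\rceil+1$ elements.

**Corollary 11** *The following are equivalent: (i) some monotone predictor is fair for all orderings; (ii) some regular monotone predictor is fair for all orderings in $\Pi^\star$; (iii) all groups have the same copula. When they hold, the predictors that are fair for all orderings are exactly those of the form $h_a(x)=\phi(G_{a,1}(x_1),\dots,G_{a,n}(x_n))$ with $\phi$ continuous.*

**Consequences for Practice** A practitioner who knows nothing about the ordering should compare the copulas of the groups. If they agree, it suffices to replace each feature by its within-group rank, and no causal model has to be fitted. If they differ, no training procedure can produce a monotone score that is exactly fair under every ordering. One must then supply causal knowledge, weaken monotonicity, or tolerate some unfairness.

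**Remark 12** *Hidden confounding is essential in (M). Suppose that the groups share a copula other than the independence copula. A monotone predictor that is fair for all orderings then exists, but every model without edges between the features needs dependent noise terms.*

## 5. Examples

All examples are analytical. They prove the sharpness claim of Proposition 9 and show what our assumptions are needed for.

### 5.1. Synthetic Examples

In the first two examples, $P_0$ is uniform on $[0,1]^2$ and $C_1(x)=x_1x_2+\varepsilon\psi(x)$, where $\psi$ is smooth and vanishes on the boundary, the margins are uniform, and $\varepsilon>0$ is small. Then
$$K^{(1,2)}_{1\to0}(x)=(x_1,\ x_2+\varepsilon\partial_1\psi),\qquad K^{(2,1)}_{1\to0}(x)=(x_1+\varepsilon\partial_2\psi,\ x_2).$$

**Synthetic Example 1: Sharpness** Let $\psi=x_1x_2(1-x_1)(1-x_2)$, so that $\|C_0-C_1\|_\infty=\varepsilon/16$. Take the regular monotone predictor
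$$h_0=x_1+x_2,\qquad h_1=x_1+x_2+\tfrac\varepsilon2(\partial_1\psi+\partial_2\psi).$$
For either ordering, $h_1$ and $h_0\circ K^\pi_{1\to0}$ are within $O(\varepsilon)$ of $x_1+x_2$ in the $C^1$ norm, and they differ by $\pm\frac\varepsilon2(\partial_1\psi-\partial_2\psi)$. For fixed $x_1=s$, the values of $x_2$ at which the decision changes therefore form an interval within $O(\varepsilon)$ of $t-s$. Its length is at most $\frac\varepsilon2|\frac{d}{ds}\psi(s,t-s)|+O(\varepsilon^2)$.

On the segment $\{x\in Q:x_1+x_2=t\}$, the function $\psi$ is log-concave, vanishes at both ends and is at most $1/16$. Its total variation there is thus at most $1/8$. Since $P_1$ has density $1+O(\varepsilon)$, we obtain $\mathrm{UF}_\pi(t)\le\varepsilon/16+O(\varepsilon^2)$ for both orderings, uniformly in $t$. Letting $\varepsilon\to0$ proves sharpness.

**Synthetic Example 2: Weak Monotonicity** Let $\psi\ne0$ be supported in a small interior square. Both KR maps preserve the square and are the identity outside it. Any continuous non-decreasing function that is constant on the square, used for both groups, is then fair under both orderings although the copulas differ. Strictness in Definition 5 is therefore needed.

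**Synthetic Example 3: Unbounded Features** Let $(X_1,X_2)$ be Gaussian with a correlation that depends on $A$. Let $X_3=U_3-X_1-X_2$ with independent Gaussian $U_3$. The score $X_1+X_2+X_3$ is fair under $(1,2,3)$ and $(2,1,3)$, whose KR maps differ. Hence Theorems 8 and 10 do not extend to arbitrary distributions on $\mathbb R^n$. The proof of Proposition 9 does not rely on boundedness.

### 5.2. The Law School Setting

Braun et al. (2026a) study law school data with two features, GPA and LSAT, and place GPA first. Let $q_a$ be the fraction of group $a$ that lies below the group's median in both features. Treating the features as continuous, we have $q_a=C_a(\frac12,\frac12)$. If the opposite ordering is also credible, Proposition 9 applies. Every monotone score then changes at least a fraction $|q_a-q_{a'}|$ of the decisions, at some threshold and under one of the two orderings. This bound can be estimated by counting.

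## 6. Conclusion

We asked whether a monotone score can be counterfactually fair under causal orderings that give different counterfactuals. For two orderings and bounded features, this can happen exactly when their disagreement graph has a cycle. When all extensions of a partial order are admitted, it never happens. A monotone fair score then exists only if the disputed edges can be replaced by hidden confounding.

We have not classified all rigid sets of three or more orderings. We also do not know whether $\lceil n/2\rceil+1$ is the smallest possible number of orderings in Corollary 11, or whether the equivalence of (i) and (iii) there extends to three or more unbounded features.

## Appendix A. Technical Proofs

**Conventions** Replacing $x_i$ by $1-x_i$ in all groups preserves Assumption 1 and the distances between copulas. By (K2), it also turns KR maps into KR maps. We may therefore assume that monotone predictors are increasing in every feature. When two groups $a,a'$ are fixed, we abbreviate $P_a,P_{a'},h_a,h_{a'},K^\pi_{a\to a'}$ as $P,P',h,h',K^\pi$.

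**Patterns** We say that $\pi$ and $\sigma$ *contain a pattern* if their restrictions to some three or four features have one of the forms
$$\text{(I)}\quad (x,z_1,y)\ \text{ and }\ (y,z_1,x),\qquad\qquad\text{(II)}\quad (z_1,x,z_2,y)\ \text{ and }\ (z_2,y,z_1,x).$$

**Lemma 13** *If $n\ge2$ and $\pi,\sigma$ contain no pattern, then $\pi_1=\sigma_1$, $\pi_2=\sigma_1$ or $\sigma_2=\pi_1$. Moreover, $\pi,\sigma$ contain no pattern if and only if their disagreement graph is a forest.*

**Proof** Suppose that all three equalities fail. If $\pi_2=\sigma_2$, then $\pi_1,\pi_2,\sigma_1$ form pattern I. Otherwise $\pi_1,\pi_2,\sigma_1,\sigma_2$ are distinct, and there are three cases. If $\sigma_2$ precedes $\sigma_1$ in $\pi$, then $\pi_1,\sigma_2,\sigma_1$ form pattern I. If $\pi_2$ precedes $\pi_1$ in $\sigma$, then $\pi_1,\pi_2,\sigma_1$ form pattern I. If neither holds, the four features form pattern II. This proves the first claim.

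Pattern I gives a triangle in the disagreement graph, and pattern II gives a four-cycle. If there is no pattern, the first claim shows that $\pi_1$ or $\sigma_1$ has degree at most one. Deleting it leaves orderings without a pattern, so the graph is a forest by induction. ■

The next lemma is the main step. Its last part uses the classical reduction of a Volterra equation of the first kind to one of the second kind.

**Lemma 14** *Let $\sigma_1=\pi_2$, and let $\bar\pi$ be $\pi$ with its first two entries exchanged. Suppose that $h,h'$ are smooth with positive partial derivatives and that $h'\circ K^\pi=h=h'\circ K^\sigma$. Then $K^\pi=K^{\bar\pi}$.*

**Proof** Relabel so that $\pi=(1,\dots,n)$, and write $K=K^\pi$ and $L=K^\sigma$. The component $L_2$ depends only on $x_2$. Fix $b\in[0,1]$ and let $y=L_2(b)$. We show that $K_2(x_1,b)=y$ for all $x_1$. Since $b$ is arbitrary, $K$ is then $\bar\pi$-triangular, and (K2) finishes the proof.

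*Step 1: two curves.* Define
$$g(x_1,x_2)=h(x_1,x_2,0,\dots,0),\qquad \beta(x_1)=g(x_1,b),\qquad \gamma(x_1)=h'(K_1(x_1),y,0,\dots,0).$$
For $e\in\{0,1\}$, (K1) gives $L(e,b,0,\dots,0)=(e,y,0,\dots,0)$ and $K_1(e)=e$. Hence $\beta(e)=\gamma(e)$. Thus $\beta$ and $\gamma$ are increasing homeomorphisms from $[0,1]$ onto the same interval $[s_-,s_+]$.

Fairness for $\pi$ and (K1) give $g(x_1,x_2)=h'(K_1(x_1),K_2(x_1,x_2),0,\dots,0)$. Therefore $K_2(x_1,x_2)-y$ has the same sign as $g(x_1,x_2)-\gamma(x_1)$, and it suffices to prove $\beta=\gamma$. Likewise, $L_2(x_2)-y$ has the same sign as $g(x_1,x_2)-\beta(x_1)$. Computing $P'(X_2\le y,\ h'(X)\le t)$ once through $K$ and once through $L$ gives
$$P\big(g(X_1,X_2)\le\gamma(X_1),\ h(X)\le t\big)=P\big(g(X_1,X_2)\le\beta(X_1),\ h(X)\le t\big)\quad\text{for all }t. \tag{2}$$

*Step 2: partial scores.* For $2\le k\le n$, let $S_k=h(X_1,\dots,X_k,0,\dots,0)$. Then $S_2=g(X_1,X_2)$ and $S_n=h(X)$. The change of variables $X\mapsto(X_1,S_2,\dots,S_n)$ is a triangular diffeomorphism onto its image. On that compact image, the new variables have a smooth density $\rho\ge c>0$.

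Let $\lambda>0$ be a lower bound for all partial derivatives $\partial_kh$. For $k\ge3$, given $X_1,S_2,\dots,S_{k-1}$, the variable $S_k$ ranges over an interval with left endpoint $S_{k-1}$ and length at least $\lambda$.

Let $\Phi(x_1,s,t)$ be the density of $(X_1,S_2)$ at $(x_1,s)$ on the event $S_n\le t$. It vanishes for $t<s$. Put $m=n-2$. If $s$ is in the range of $g(x_1,\cdot)$ and $s\le t\le s+\lambda$, then $(S_3,\dots,S_n)$ ranges over the whole simplex $s\le s_3\le\dots\le s_n\le t$. Hence
$$\Phi(x_1,s,t)=(t-s)^m\int_{0\le\theta_1\le\dots\le\theta_m\le1}\rho\big(x_1,s,\,s+(t-s)\theta_1,\dots,s+(t-s)\theta_m\big)\,d\theta ,$$
which is read as $\rho(x_1,s)$ when $m=0$. On this region, all derivatives of $\Phi$ in $t$ are jointly continuous. The simplex of integration has volume $1/m!$, so for some constant $M$,
$$\partial_t^j\Phi(x_1,s,s)=0\ \ (j<m),\qquad \partial_t^m\Phi(x_1,s,s)\ge c,\qquad |\partial_t^{m+1}\Phi|\le M. \tag{3}$$

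*Step 3: the Volterra equation.* For $s\in[s_-,s_+]$, define
$$\Delta(s)=\beta^{-1}(s)-\gamma^{-1}(s),\qquad J(s,t)=\int_{\gamma^{-1}(s)}^{\beta^{-1}(s)}\Phi(x_1,s,t)\,dx_1,$$
where the integral is oriented. For $x_1$ between its limits, $s$ lies between $\beta(x_1)$ and $\gamma(x_1)$. Both values are in the range of $g(x_1,\cdot)$, the latter because $K_2(x_1,\cdot)$ is onto. Thus (3) applies to the integrand.

The difference $\mathbf 1\{s\le\gamma(x_1)\}-\mathbf 1\{s\le\beta(x_1)\}$ vanishes for $s\notin[s_-,s_+]$. Equation 2 therefore gives
$$\int_{s_-}^tJ(s,t)\,ds=0\qquad\text{for }t\in[s_-,s_+].$$

Suppose that $\Delta=0$ on $[s_-,r]$ for some $r<s_+$. This holds for $r=s_-$. For $r\le t\le\min(r+\lambda,s_+)$, we then have $\int_r^tJ(s,t)\,ds=0$. Differentiate $m+1$ times in $t$. By (3), the first $m$ boundary terms vanish, leaving
$$(\partial_t^mJ)(t,t)+\int_r^t\partial_t^{m+1}J(s,t)\,ds=0 .$$
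By (3) again, $c|\Delta(t)|\le M\int_r^t|\Delta(s)|\,ds$. Grönwall's inequality gives $\Delta=0$ up to $\min(r+\lambda,s_+)$. After finitely many repetitions, $\Delta=0$ on $[s_-,s_+]$, so $\beta=\gamma$. ■

**Proposition 15** *If $\pi,\sigma$ contain no pattern, then $\{\pi,\sigma\}$ is rigid.*

**Proof** Fix two groups and a regular monotone predictor that is fair for both orderings. We prove $K^\pi=K^\sigma$ by induction on $n$, the case $n=1$ being trivial.

By Lemma 13 and symmetry, we may assume that $i=\sigma_1$ equals $\pi_1$ or $\pi_2$. Let $\bar\pi$ be $\pi$ with $i$ moved to the front. Then $K^\pi=K^{\bar\pi}$, either trivially or by Lemma 14. The maps $K^{\bar\pi}$ and $K^\sigma$ have the same $i$th component, say $x_i\mapsto x_i'$.

Fix $x_i$. By (K3), the remaining components are KR maps from $P(\cdot\mid x_i)$ to $P'(\cdot\mid x_i')$, for the orderings obtained by deleting $i$ from $\pi$ and $\sigma$. These orderings contain no pattern, and the conditional distributions satisfy Assumption 1. The restrictions $h(x_i,\cdot)$ and $h'(x_i',\cdot)$ form a regular monotone predictor that is fair for both. By induction, the remaining components agree. ■

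**Proposition 16** *If $\pi,\sigma$ contain a pattern, then $\{\pi,\sigma\}$ is not rigid.*

**Proof** It suffices to treat two groups and the features in the pattern. Further groups can copy group 0. Further features can be independent and uniform in every group and be added to the score, in which case the KR maps leave them unchanged.

Let $d=1$ for pattern I and $d=2$ for pattern II, and write $z=(z_1,\dots,z_d)$. Let $P_0$ be uniform and let $h_0=x+y+\sum_jz_j$.

*Construction.* Choose a non-zero smooth function $\Psi(z,t)$ with compact support in $(0,1)^{d+1}$ and small $C^3$ norm, and extend it with period one in $t$. Let $D_j=\partial_{z_j}-\partial_t$, and define
$$\alpha_z(t)=t-\partial_tD_1\Psi,\qquad \tilde\alpha_z(t)=t-\partial_tD_d\Psi,\qquad \Lambda_z(t)=t+D_1D_d\Psi .$$
Each is an increasing diffeomorphism of $\mathbb R$ that fixes the integers and commutes with $t\mapsto t+1$. Each is the identity when $z$ is on the boundary of $[0,1]^d$. Since the differential operators commute,
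$$-D_d\alpha=\partial_t\Lambda=-D_1\tilde\alpha. \tag{4}$$
Put
$$\tau=\alpha_z^{-1}(x),\quad \tilde\tau=\tilde\alpha_z^{-1}(y),\quad u=\Lambda_z(\tau),\quad v=\Lambda_z(\tilde\tau),\quad w=\Lambda_z^{-1}(u+v).$$
Define two maps, each of which leaves the coordinates not listed unchanged:
$$T:\quad z_d\mapsto z_d+\tau-x,\qquad y\mapsto w-\tau;$$
$$\tilde T:\quad z_1\mapsto z_1+\tilde\tau-y,\qquad x\mapsto w-\tilde\tau .$$

*Both are KR maps for the same density.* The $z_d$-component of $T$ does not depend on $y$, and it fixes the values $z_d\in\{0,1\}$. By implicit differentiation and (4), its derivative in $z_d$ is
$$1-\frac{\partial_{z_d}\alpha}{\partial_t\alpha}(z,\tau)=\frac{\partial_t\Lambda}{\partial_t\alpha}(z,\tau)=\partial_xu>0 .$$
For $y\in\{0,1\}$ we have $v=y$ and $w=\tau+y$, so the $y$-component fixes these values. Its derivative in $y$ is $\partial_yv/\partial_t\Lambda_z(w)>0$. Hence $T$ is a $\pi$-triangular diffeomorphism of the cube, with Jacobian determinant
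$$p_1=\frac{\partial_xu\;\partial_yv}{\partial_t\Lambda_z(w)} .$$
The same computation, with the second equality in (4), shows that $\tilde T$ is a $\sigma$-triangular diffeomorphism. Its non-trivial diagonal derivatives are $\partial_yv$ and $\partial_xu/\partial_t\Lambda_z(w)$, so its determinant is also $p_1$.

Thus $p_1$ is a smooth positive probability density, and both maps send the corresponding distribution $P_1$ to $P_0$. By (K2), $T=K^\pi_{1\to0}$ and $\tilde T=K^\sigma_{1\to0}$.

*They share a fair predictor.* Summing components gives
$$h_0\circ T=w+\textstyle\sum_jz_j=h_0\circ\tilde T .$$
Call this function $h_1$. It tends to $h_0$ in the $C^1$ norm as $\Psi\to0$ in the $C^3$ norm. For small $\Psi$, the predictor $(h_0,h_1)$ is therefore regular and monotone, and (F) holds.

*They differ.* At $y=0$, the $x$-component of $\tilde T$ is $\alpha_z^{-1}(x)$, whereas that of $T$ is $x$. A directional derivative of a non-zero compactly supported smooth function is again non-zero and compactly supported. Hence $\partial_tD_1\Psi\not\equiv0$, so $T\ne\tilde T$ and (E) fails. ■

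Theorem 8 follows from Lemma 13 and Propositions 15 and 16. We turn to the results of Section 4.2.

**Proof of Proposition 9** Replace the features by their within-group ranks. Then $P_a$ has distribution function $C_a$, the map $K^{(1,2)}$ leaves $x_1$ unchanged, and $K^{(2,1)}$ leaves $x_2$ unchanged. Exchanging the groups if necessary, choose $u\in[0,1]^2$ with $C_a(u)-C_{a'}(u)=\|C_a-C_{a'}\|_\infty$. Let
$$t=h(u),\qquad B=\{h\le t\},\qquad B'=\{h'\le t\},\qquad \varphi_i(x)=\mathbf 1\{x_i\le u_i\}-\tfrac12 .$$
The function $\varphi=\varphi_1+\varphi_2$ equals $1$ on $\{x_1\le u_1,x_2\le u_2\}$, equals $-1$ on $\{x_1>u_1,x_2>u_2\}$, and vanishes elsewhere. By strict monotonicity, $B$ contains the first set and is disjoint from the second. Therefore
$$\int_B\varphi\,dP=C_a(u),\qquad \int_{B'}\varphi\,dP'\le C_{a'}(u).$$
Let $B_1$ and $B_2$ be the preimages of $B'$ under $K^{(1,2)}$ and $K^{(2,1)}$. These maps preserve $\varphi_1$ and $\varphi_2$ respectively, so $\int_{B'}\varphi_i\,dP'=\int_{B_i}\varphi_i\,dP$. It follows that
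$$C_a(u)-C_{a'}(u)\le\sum_{i=1}^2\int(\mathbf 1_B-\mathbf 1_{B_i})\varphi_i\,dP\le\tfrac12P(B\triangle B_1)+\tfrac12P(B\triangle B_2).$$
This is the claimed bound. Sharpness was shown in Synthetic Example 1. ■

**Proof of Theorem 10** By Proposition 6 and Equation 1, it suffices to show that a monotone predictor that is fair for all of $\Pi$ forces (E). Fix two groups.

First let $\pi,\sigma\in\Pi$ differ by exchanging two adjacent features $i,j$. Fix values $z$ of the features that precede them. Both KR maps send $z$ to the same $z'$. Let $\mu$ and $\mu'$ be the conditional distributions of $(X_i,X_j)$, given $z$ under $P$ and given $z'$ under $P'$. By (K3), the $(i,j)$-components of $K^\pi$ and $K^\sigma$ are the two KR maps from $\mu$ to $\mu'$.

Set all later features to zero. By (K1), both maps keep them at zero. Hence $h(z,\cdot,\cdot,0)$ and $h'(z',\cdot,\cdot,0)$ form a monotone predictor for $(\mu,\mu')$ that is fair under both orderings of $i$ and $j$. By Proposition 9, $\mu$ and $\mu'$ have the same copula. The coordinatewise quantile map therefore sends $\mu$ to $\mu'$, and by (K2) it equals both KR maps. Since $z$ was arbitrary, $K^\pi$ is $\sigma$-triangular, and so $K^\pi=K^\sigma$.

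Now let $\pi\ne\sigma$ be any two elements of $\Pi$. Some pair that is adjacent in $\pi$ is ordered oppositely in $\sigma$. This pair is incomparable in the partial order, so exchanging it gives an element of $\Pi$ with one fewer disagreement with $\sigma$. Induction on the number of disagreements gives $K^\pi=K^\sigma$. ■

**Proof of Corollary 11** Assume (iii). The map with components $G_{a',i}^{-1}\circ G_{a,i}$ sends $P_a$ to $P_{a'}$ and is triangular for every ordering. By (K2), it equals every $K^\pi_{a\to a'}$. Equation 1 then gives the stated form of the fair predictors, and the sum of the ranks satisfies (i) and (ii).

Conversely, suppose that an ordering and its reverse have the same KR maps. Each component then depends only on its own coordinate, so the copulas agree. By Theorem 10 and Proposition 6, (i) therefore implies (iii).

It remains to show that (ii) implies (iii). During the $n$ rounds, each entry moves one position per round, except that it waits for one round at an end of the list and then turns back. An entry starting at position $k$ makes $n-k$ moves to the right and $k-1$ moves to the left, and ends at position $n+1-k$. The final ordering is thus the reverse of the initial one.

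Between consecutive elements of $\Pi^\star$, each pair of positions $(k,k+1)$ is exchanged at most once. Build a graph by joining the two features involved in each of these exchanges. Before $(k,k+1)$ is exchanged, no feature has crossed between the positions up to $k$ and those after $k$. The new edge therefore joins two different components, and the graph is a forest. It contains the disagreement graph of the two orderings. By Theorem 8, consecutive elements of $\Pi^\star$ have the same KR maps. Hence so do the initial ordering and its reverse, which proves (iii). ■
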